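# One-Sample SAG Conditional Gradient Methods Pay the Square Root of the Number of Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional gradient method H-SAG-CGM reads one of $m$ constraints per iteration and keeps stale derivatives for the others. Its known $O(\varepsilon^{-2})$ guarantee hides a constant that is linear in $m$ on dense data, where it certifies no saving over full passes. We determine the true dependence on $m$. Over the simplex and the spectrahedron, with normalized data, the unmodified method needs $\tilde O(\sqrt m\,\varepsilon^{-2})$ iterations as $\varepsilon\to0$. We construct linear programs showing that this is tight up to logarithms, for any choice of the smoothing parameter. Batches of size $\sqrt m$ match the iteration complexity of the full-gradient method up to logarithms. For smooth sums of $n$ terms, the same arguments replace the known $O(n/\varepsilon)$ complexity of SAG Frank–Wolfe by $\tilde\Theta(\sqrt n/\varepsilon)$.

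## 1 INTRODUCTION

This paper concerns the problem
$$\min_{w\in\mathcal W}\ F(w)=f(w)+\frac1m\sum_{j=1}^m g_j(a_j^Tw),\qquad f(w)=\frac1n\sum_{i=1}^n f_i(x_i^Tw).\tag{1}$$
The set $\mathcal W\subset\mathbb R^d$ is convex and compact, and is accessed through a linear minimization oracle (lmo). The $f_i$ are convex and $L_f$-smooth. The $g_j$ are proper, closed and convex. The matrices $X$ and $A$ have rows $x_i^T$ and $a_j^T$.

Dresdner et al. (2022) solve (1) with H-SAG-CGM, a conditional gradient method (CGM) that smooths the $g_j$ and tracks their derivatives in a stochastic average gradient (SAG) table. They prove an $O(1/\sqrt k)$ rate and describe the total cost as independent of $m$. However, their leading constant contains the $\ell_1$-diameter of $A\mathcal W$, which is a sum of $m$ terms. Such a factor looks natural, because a typical table entry is $m$ iterations old. We ask: *how much does this staleness really cost?*

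### Application Focus: Linear and Semidefinite Programs

Let $f$ be linear and let each $g_j$ be the indicator of a closed interval. Call the problem *normalized* if $\mathcal W$ is the unit simplex or spectrahedron, each $a_j$ has $\ell_\infty$ norm (respectively, operator norm) at most one, and the Lagrange multipliers have root mean square at most one. Table 1 answers the question for this class.

**Contributions.**

▷ We replace the product of diameters $D_1(A)D_\infty(A)$ that governs the existing analyses by an affine-invariant constant $\Gamma$. It is never larger, up to a factor of two. On normalized problems it is $O(\sqrt{m\log d})$, whereas $D_1D_\infty$ can be of order $m$ (Theorem 4.1).

▷ We prove matching lower bounds for the algorithm. Up to logarithms, it loses a factor $\sqrt m$ in dimension at most $m\log m$, and a factor $m$ in exponential dimension (Theorem 5.1).

▷ Both results also hold for the smooth method of Négiar et al. (2020).

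| Algorithm | Analysis | Iterations | Constraint evaluations |
|---|---|---|---|
| HCGM (full passes) | Yurtsever et al. (2018) | $O(\varepsilon^{-2})$ | $O(m\varepsilon^{-2})$ |
| H-SAG-CGM, one sample | Dresdner et al. (2022) | $O(m\varepsilon^{-2})$ | $O(m\varepsilon^{-2})$ |
| H-SAG-CGM, one sample | *This paper* | $\tilde\Theta(\sqrt m\,\varepsilon^{-2})$ | $\tilde\Theta(\sqrt m\,\varepsilon^{-2})$ |
| H-SAG-CGM, batch $\lceil\sqrt m\rceil$ | *This paper* | $\tilde O(\varepsilon^{-2})$ | $\tilde O(\sqrt m\,\varepsilon^{-2})$ |

*Table 1: Leading terms as $\varepsilon\to0$ on normalized problems, with the smoothing parameter tuned for each bound. Tildes hide logarithms of $m$ and $d$.*

## 2 RELATED WORK

**CGM with Gradient Tables.** SAG is due to Schmidt et al. (2017). For smooth sums, Négiar et al. (2020) obtain the leading term $O(L_fD_1D_\infty/k)$. In the worst case this is the $O(n/k)$ rate of Lu and Freund (2021). The analyses of Négiar et al. and Dresdner et al. bound the norm of the gradient error at each iteration, as do the general frameworks of Nazykov et al. (2024) and Nandhan et al. (2026). We show instead that most of the effect of this error cancels over time. We know of no earlier worst-case bound for either SAG method that is sublinear in the table size, and no lower bound in that size.

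**Other Estimators.** Beznosikov et al. (2024) reach $\tilde O(n+\sqrt n/\varepsilon)$ for smooth sums with SARAH-type estimators, and list $O(n/\varepsilon)$ for SAG. Our result shows that plain SAG already has their leading order in $n$ and $\varepsilon$. Methods with inner loops, such as sliding (Lan and Zhou, 2016), can use fewer gradients as $\varepsilon\to0$. Our lower bounds concern the SAG methods and are not oracle lower bounds.

**Affine Lower Models.** Averages of tangents appear in the analyses of exact-gradient CGM by Nesterov (2018) and Li et al. (2021). The associated telescoping is a be-the-leader argument; see Abernethy and Wang (2017) for the online-learning view of CGM. We borrow these ideas, along with the fact that a rescaled SAG increment is the unbiased SAGA estimator (Defazio et al., 2014). The new steps are to telescope at a lag that exists only in the analysis, and to pay for the variance with the growth of the lower model.

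## 3 PRELIMINARIES

**Notation.** The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide only absolute constants. On $\mathbb R^m$ we use $\langle y,y'\rangle_m=\frac1m\sum_jy_jy_j'$ and its norm $\|\cdot\|_m$. Let
$$D_p(A)=\max_{u,u'\in\mathcal W}\|A(u-u')\|_p,\qquad \|v\|_*=\max_{u,u'\in\mathcal W}\langle v,u-u'\rangle,\qquad |\phi|_{\mathcal W}=\max_{\mathcal W}|\phi|.$$
Define $\tau(A)$ as the least constant such that
$$\mathbb E\Big\|\sum_i\Big(\delta_{i,j_i}a_{j_i}-\tfrac1mA^T\delta_i\Big)\Big\|_*\le\tau(A)\Big(\sum_i\mathbb E\|\delta_i\|_m^2\Big)^{1/2}\tag{2}$$
for every finite sequence in which $\delta_i\in\mathbb R^m$ is determined by the past and the index $j_i$ is uniform given the past. This is a martingale type-2 constant.

**Lemma 3.1.** *We have $\tau(A)\le D_2(A)$ and $\tau(A)\le\operatorname{diam}(\mathcal W)\max_j\|a_j\|_2$. If $\mathcal W$ lies in the unit $\ell_1$ ball or the unit nuclear-norm ball, and every $a_j$ has dual norm at most one, then $\tau(A)\lesssim\sqrt{\log 2d}$.*

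The proof is in Appendix E.

**Assumption.** There are $w^\star\in\mathcal W$ and $y_j^\star\in\partial g_j(a_j^Tw^\star)$ such that $w^\star$ minimizes $\langle\nabla f(w^\star)+\frac1mA^Ty^\star,\cdot\rangle$ over $\mathcal W$. Put $Y=\|y^\star\|_m$. We shift $f$ by a constant so that the optimal value is $F^\star=0$.

**Optimality Conditions.** For Lipschitz $g_j$ we bound $\mathbb EF(w)-F^\star$. For indicators of intervals $\mathcal K_j$ we bound $|\mathbb Ef(w)-F^\star|$ and the expectation of the root-mean-square infeasibility
$$\operatorname{infeas}(w)=\Big(\frac1m\sum_j\operatorname{dist}(a_j^Tw,\mathcal K_j)^2\Big)^{1/2}.$$

### 3.1 Smoothing

Following Nesterov (2005), let
$$g_{\beta,j}(z)=\max_y\ \big\{yz-g_j^*(y)-\beta y^2/2\big\}.\tag{3}$$
This function is convex and $1/\beta$-smooth, and it increases to $g_j$ as $\beta\downarrow0$.

## 4 ALGORITHM & CONVERGENCE

### 4.1 The Method

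> **Algorithm 1 (H-SAG-CGM with batch size $1\le b\le m$).**
> Input: $\beta_0>0$, $w_1\in\mathcal W$, tables $\alpha\in\mathbb R^n$ and $\gamma\in\mathbb R^m$. For $t=1,2,\dots$:
> 1. Set $\eta_t=2/(t+1)$ and $\beta_t=\beta_0/\sqrt{t+1}$.
> 2. Draw $i$ and set $\alpha_i\leftarrow f_i'(x_i^Tw_t)$.
> 3. Repeat $b$ times: draw $j$ and set $\gamma_j\leftarrow g_{\beta_t,j}'(a_j^Tw_t)$.
> 4. Set $v_t=\frac1nX^T\alpha+\frac1mA^T\gamma$, $\ s_t=\operatorname{lmo}(v_t)$, and $w_{t+1}=w_t+\eta_t(s_t-w_t)$.

All draws are uniform and independent. Each initial entry is the derivative of $f_i$ or $g_{\beta_1,j}$ at the image of some point of $\mathcal W$. For indicators this allows $\gamma=0$.

The case $b=1$ is Variant 2 of Dresdner et al. (2022). For $g=0$ we get the method of Négiar et al. (2020), with the step-size index shifted by one. We call it SAG-CGM, and for it $b\le n$ denotes the number of draws in step 2.

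Let $F_t$ be $F$ with each $g_j$ replaced by $g_{\beta_t,j}$, and let $S_k=\mathbb EF_k(w_{k+1})-F^\star$ be the smoothed gap. Set $\omega_t=t(t+1)/2$, $\mu=m/b$, and
$$\Gamma=\frac{\tau(A)D_2(A)}b+\frac{D_2(A)^2}m,\qquad\Lambda=L_fD_\infty(X)^2,\qquad\Delta=\frac{D_\infty(A)^2}{\beta_0}+\beta_0Y^2+\Lambda.$$

### 4.2 The Tables as a Lower Model

Each table entry is the slope of a tangent line. Averaging these lines within each table gives an affine function $\ell_t=\ell_t^f+\ell_t^g$ of $w$, taken after the refreshes of iteration $t$. It satisfies $\ell_t\le F_t$ and $\nabla\ell_t=v_t$, so $s_t$ minimizes it over $\mathcal W$.

Let $T_t=T_t^f+T_t^g$ be the exact tangent of $F_t$ at $w_t$. Define
$$J_t(\phi)=\phi(s_t)-\tfrac12\phi(w^\star),\qquad K_t=-\mathbb EJ_t(\ell_t),\qquad B_t=\mathbb E\,(T_t^g-\ell_{t-1}^g)(w_t)\ge0.$$
Since $\ell_t(s_t)\le\ell_t(w^\star)\le0$,
$$K_t\ge-\tfrac12\mathbb E\ell_t(s_t)\ge0.\tag{4}$$

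The first lemma is a version of the descent inequality of Yurtsever et al. (2018).

**Lemma 4.1.** $\displaystyle\ \omega_kS_k\le\sum_{t\le k}t\,\mathbb EJ_t(T_t)+k\Big(\Lambda+\frac\Gamma{\beta_k}\Big).$

### 4.3 SAG Error Bounds

Fix the lag $r=\lfloor\mu\tau(A)/D_2(A)\rfloor+1$, with $0/0=0$, and put $\rho=1-(1-1/m)^{br}$. Lemma 3.1 gives $r\le2\mu$, and hence $\rho\ge1-e^{-r/\mu}\ge r/(3\mu)$.

**Lemma 4.2.** *For $t>2r$,*
$$\mathbb EJ_t(T_t)\le\frac{(1-\rho)K_{t-r}-K_t}\rho+\Big(\frac{18\,\Gamma}{\mu r\beta_t}\sum_{u=t-r+1}^tB_u\Big)^{1/2}+O\Big(\frac\Gamma{t\beta_t}+\beta_tY^2+\frac{(n+\mu)\Lambda}t\Big).$$

**Lemma 4.3.** $\displaystyle\ \frac1{3\mu}\sum_{t\le k}\omega_{t-1}B_t\le\omega_kS_k+2\sum_{t\le k}tK_t.$

Appendix B proves the three lemmas.

**Discussion.** A suitable difference of the tables at times $t$ and $t-r$ is a minibatch estimate built from gradients at most $r$ iterations old. Since $s_t$ minimizes the later model, this difference contributes only the first term of Lemma 4.2, which telescopes. The telescoped sum leaves a negative multiple of $\sum_t tK_t$, and by Lemma 4.3 this pays for the variance. On dense normalized problems with $b=1$, the effective age of the table is therefore about $\sqrt m$.

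### 4.4 Convergence Rates

**Theorem 4.1.** *For all $k\ge1$, H-SAG-CGM satisfies*
$$S_k\lesssim U_k:=\frac{\beta_0Y^2+\Gamma/\beta_0}{\sqrt k}+\frac{(n+\mu)\Lambda}k+\frac{\mu^{5/2}\Delta}{k^2}.$$
*SAG-CGM satisfies*
$$\mathbb Ef(w_{k+1})-F^\star\lesssim\frac{L_f}k\Big(\frac{\tau(X)D_2(X)}b+\frac{D_2(X)^2}n\Big)+\frac{n^2\Lambda}{b^2k^2}.$$

**Corollary 4.1.** *If every $g_j$ is $L_g$-Lipschitz, then $Y\le L_g$ and $\mathbb EF(w_{k+1})-F^\star\lesssim U_k+\beta_kL_g^2$.*

**Corollary 4.2.** *If the $g_j$ are indicators, then $|\mathbb Ef(w_{k+1})-F^\star|\lesssim U_k$ and $\mathbb E\operatorname{infeas}(w_{k+1})\lesssim\sqrt{\beta_kU_k}$.*

Appendix C contains the proofs.

**Discussion.** We always have $\Gamma\le2D_2(A)^2\le2D_1(A)D_\infty(A)$. On normalized problems $D_2(A)\le2\sqrt m$, so
$$\Gamma\lesssim1+\sqrt{m\log2d}\,/\,b.$$
With $\beta_0=\sqrt\Gamma$, both errors in Corollary 4.2 have leading term $O(\sqrt{\Gamma/k})$. This gives our upper bounds in Table 1. It also shows that the leading iteration bound falls in proportion to $1/b$ for all $b\le\sqrt m$.

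## 5 LOWER BOUNDS

We take $b=1$ and consider the linear programs
$$\min\ \langle c,w\rangle\quad\text{subject to}\quad Aw=0,\quad w\text{ in the unit simplex of }\mathbb R^d,\tag{5}$$
where all entries of $A$ and $c$ lie in $[-1,1]$. The lmo returns a vertex and may break ties by any rule depending on the past.

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Let $m\ge C$, $\beta_0>0$ and $k\ge m^C\max\{1,\beta_0^{-2}\}$. There are two problems (5), each with $Y=0$, on which H-SAG-CGM started at an optimal solution with exact tables satisfies, respectively,*

*(i) $d\le m\log m$ and $\displaystyle\ \mathbb Ef(w_{k+1})-F^\star\gtrsim\frac{\sqrt m}{\log^{7/2}m}\cdot\frac1{\beta_0\sqrt k}$;*

*(ii) $d\le4^m$ and $\displaystyle\ \mathbb Ef(w_{k+1})-F^\star\gtrsim\frac m{\log m}\cdot\frac1{\beta_0\sqrt k}$.*

*For SAG-CGM and $k\ge m^C$, both bounds hold with $1/k$ in place of $1/(\beta_0\sqrt k)$, on simplex problems with $n=m$, $L_f=1$ and entries of $X$ in $[-1,1]$.*

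Let $\mathcal E_k$ be the supremum of $|\mathbb Ef(w_{k+1})-F^\star|$ for H-SAG-CGM over all problems (5) with $d\le m^2$ and $Y\le1$, and over all initializations and tie-breaking rules.

**Corollary 5.1.** *For $m\ge C$, every $\beta_0>0$ and all sufficiently large $k$,*
$$\beta_0+\frac{\sqrt m}{\beta_0\log^{7/2}m}\ \lesssim\ \sqrt k\,\mathcal E_k\ \lesssim\ \beta_0+\frac{\sqrt{m\log m}}{\beta_0}.$$

Appendix D proves both statements.

**Discussion.** The best smoothing parameter is $\beta_0=\tilde\Theta(m^{1/4})$, and the resulting error is $\tilde\Theta(m^{1/4}/\sqrt k)$. No choice of $\beta_0$ makes the leading constant independent of $m$. Part (ii) shows that the dependence on $\log d$ cannot be dropped.

Part (i) rests on a dilemma. If the lmo changes direction often, then competing vertices are often nearly tied, and sampling noise reorders them at a cost. If it changes direction rarely, then the iterate travels far between refreshes, and the noise grows. At every switching frequency the loss is at least about $\sqrt m$.

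## 6 CONCLUSION

On normalized linear and semidefinite programs, reading one constraint per iteration multiplies the worst-case iteration bound of the full-gradient method by $\tilde\Theta(\sqrt m)$. H-SAG-CGM thus saves a factor of about $\sqrt m$ in constraint evaluations, and its cost does depend on $m$. A polylogarithmic gap remains between our bounds. We also leave open whether the square root is necessary when $\operatorname{diam}(\mathcal W)$ and the Euclidean norms of the rows are bounded.

## References

- Abernethy, J. and Wang, J.-K. (2017). On Frank-Wolfe and equilibrium computation. *NeurIPS*.
- Ball, K. (1986). Cube slicing in $\mathbb R^n$. *Proc. Amer. Math. Soc.* 97.
- Beznosikov, A., Dobre, D. and Gidel, G. (2024). Sarah Frank-Wolfe: Methods for constrained optimization with best rates and practical features. *ICML*.
- Defazio, A., Bach, F. and Lacoste-Julien, S. (2014). SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NeurIPS*.
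- Dresdner, G., Vladarean, M.-L., Rätsch, G., Locatello, F., Cevher, V. and Yurtsever, A. (2022). Faster one-sample stochastic conditional gradient method for composite convex minimization. *AISTATS*.
- Huang, D., Niles-Weed, J., Tropp, J. and Ward, R. (2020). Matrix concentration for products. arXiv:2003.05437.
- Lan, G. and Zhou, Y. (2016). Conditional gradient sliding for convex optimization. *SIAM J. Optim.* 26.
- Li, B., Sadeghi, A. and Giannakis, G. (2021). Heavy ball momentum for conditional gradient. *NeurIPS*.
- Lu, H. and Freund, R. (2021). Generalized stochastic Frank–Wolfe algorithm with stochastic "substitute" gradient for structured convex optimization. *Math. Program.* 187.
- Nandhan, N., Khademi, A. and Silveti-Falls, A. (2026). Boosted stochastic Frank-Wolfe for constrained nonconvex optimization. arXiv:2605.25255.
- Nazykov, R. et al. (2024). Stochastic Frank-Wolfe: Unified analysis and zoo of special cases. *AISTATS*.
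- Négiar, G. et al. (2020). Stochastic Frank-Wolfe for constrained finite-sum minimization. *ICML*.
- Nesterov, Y. (2005). Smooth minimization of non-smooth functions. *Math. Program.* 103.
- Nesterov, Y. (2018). Complexity bounds for primal-dual methods minimizing the model of objective function. *Math. Program.* 171.
- Schmidt, M., Le Roux, N. and Bach, F. (2017). Minimizing finite sums with the stochastic average gradient. *Math. Program.* 162.
- Tran-Dinh, Q., Fercoq, O. and Cevher, V. (2018). A smooth primal-dual optimization framework for nonsmooth composite convex minimization. *SIAM J. Optim.* 28.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Yurtsever, A., Fercoq, O., Locatello, F. and Cevher, V. (2018). A conditional gradient framework for composite convex minimization with applications to semidefinite programming. *ICML*.

## A Background on Smoothing and Tangents

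Drop the index $j$, write $z^\star=a_j^Tw^\star$, and let $\beta\le\beta'$. The slope $y=g_\beta'(z)$ is the maximizer in (3), and is characterized by $z-\beta y\in\partial g^*(y)$. Hence $g_{\beta'}'(z+(\beta'-\beta)y)=y$ and $g_\beta'(z^\star+\beta y^\star)=y^\star$. The tangent of $g_\beta$ at $z$ is
$$x\mapsto yx-g^*(y)-\beta y^2/2\ \le\ g(x)-\beta y^2/2.\tag{6}$$
Using $y$ as a candidate in (3), and then smoothness, gives
$$0\le g_\beta(z)-g_{\beta'}(z)\le\tfrac{\beta'-\beta}2y^2,\qquad|g_{\beta'}'(z)-y|\le\big(1-\tfrac\beta{\beta'}\big)|y|,\qquad|y|\le2|y^\star|+\tfrac{|z-z^\star|}\beta.\tag{7}$$

Let $\phi$ be convex and $L$-smooth on $\mathbb R$. The difference of its tangents at $z$ and $z'$, evaluated at $x$, lies between $(\phi'(z)-\phi'(z'))(x-z)$ and $(\phi'(z)-\phi'(z'))(x-z')$. Its modulus is therefore at most
$$L|z-z'|\,(|x-z|+|x-z'|).\tag{8}$$

The iterates satisfy $\omega_tw_{t+1}=\omega_{t-1}w_t+ts_t$. So for $u<t$,
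$$w_t-w_u=\theta(w-w_u)\quad\text{for some }w\in\mathcal W\text{ and }0\le\theta\le2(t-u)/t.\tag{9}$$

**A crude bound.** Let $\ell^\star(w)=\langle\nabla f(w^\star)+\frac1mA^Ty^\star,w-w^\star\rangle$. The line with slope $y^\star$ through $(z^\star,g(z^\star))$, lowered by $\beta y^{\star2}/2$, is the tangent of $g_\beta$ at $z^\star+\beta y^\star$. Applying (8) to each stored line therefore gives
$$|\ell_t-\ell^\star|_{\mathcal W}+|T_t-\ell^\star|_{\mathcal W}\lesssim\sqrt t\,\Delta.$$
Since $J_t(\ell^\star)\ge0\ge J_t(\ell_t)$, it follows that
$$K_t\lesssim\sqrt t\,\Delta,\qquad\mathbb EJ_t(T_t)\lesssim\sqrt t\,\Delta.\tag{10}$$

## B Proofs of Lemmas 4.1–4.3

Let $y_t=(g_{\beta_t,j}'(a_j^Tw_t))_j$ be the vector of fresh slopes. Note that $\beta_{t-1}-\beta_t\le\beta_t/(2t)$.

### B.1 Proof of Lemma 4.1

By smoothness,
$$F_t(w_{t+1})\le(1-\eta_t)F_t(w_t)+\eta_tT_t(s_t)+\tfrac12\eta_t^2(\Lambda+\Gamma/\beta_t).$$
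By (7) and then (6),
$$(1-\eta_t)(F_t-F_{t-1})(w_t)\le\tfrac14\eta_t\beta_t\|y_t\|_m^2\le-\tfrac12\eta_tT_t(w^\star).$$
Combine the two inequalities, multiply by $\omega_t$, and sum. Use $\omega_t\eta_t=t$, $\ \omega_t(1-\eta_t)=\omega_{t-1}$ and $\omega_t\eta_t^2\le2$. ∎

### B.2 Proof of Lemma 4.2

Put $\hat\ell=(\ell_t-(1-\rho)\ell_{t-r})/\rho$, with parts $\hat\ell^f$ and $\hat\ell^g$. Since $s_{t-r}$ minimizes $\ell_{t-r}$, we have $J_t(\ell_{t-r})\ge J_{t-r}(\ell_{t-r})$. Therefore
$$\mathbb EJ_t(\hat\ell)\le\big((1-\rho)K_{t-r}-K_t\big)/\rho.$$
It remains to bound $\mathbb EJ_t(T_t-\hat\ell)$. Every iteration $u\in(t-r,t]$ has $u>t/2$.

Consider one refresh of an index $j$ during iteration $u$. Let $\phi=\frac1m\sum_q\phi_q$ be the $g$-part of the model just before it, and let $T_{u,j}$ be the new line. The refresh replaces $\phi$ by
$$\big(1-\tfrac1m\big)\phi+\tfrac1m(T_u^g+N),\qquad N=(T_{u,j}-\phi_j)-(T_u^g-\phi).$$
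The affine function $N$ has conditional mean zero. Unrolling the last $br$ refreshes gives
$$\hat\ell^g=\sum_{i=1}^{br}p_i\,(T_{u(i)}^g+N_i),\qquad\sum_ip_i=1,\qquad0\le p_i\le\frac1{m\rho}\le\frac3{br},$$
where the weights are deterministic and $u(i)$ is the iteration of refresh $i$. There are three errors to bound.

*Noise.* The gradient of $N_i$ has the form appearing in (2), where $\delta_i$ is the vector of fresh slopes minus stored slopes. Each stored line minorizes $g_{\beta_u,j}$ on $\mathbb R$. A nonnegative $1/\beta$-smooth function $\psi$ satisfies $\psi'^2\le2\psi/\beta$. Earlier refreshes in the same iteration only set coordinates of $\delta_i$ to zero. Hence $\mathbb E\|\delta_i\|_m^2\le2B_{u(i)}/\beta_t$.

Since $\mathbb EN_i(w^\star)=0$, (2) gives
$$\Big|\mathbb EJ_t\Big(\sum_ip_iN_i\Big)\Big|\le\mathbb E\Big\|\sum_ip_i\nabla N_i\Big\|_*\le\Big(\frac{18\,\tau(A)^2}{br^2\beta_t}\sum_{u=t-r+1}^tB_u\Big)^{1/2}.$$
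The choice of $r$ ensures $\mu\tau(A)^2/(br)\le\Gamma$. This yields the second term of the lemma.

*Lag.* Let $D^2=D_2(A)^2/m$. To pass from $T_{u-1}^g$ to $T_u^g$, first move the base point and then change $\beta$. By (8), (7) and Cauchy–Schwarz,
$$|T_u^g-T_{u-1}^g|_{\mathcal W}\lesssim\frac1u\Big(\frac{D^2}{\beta_u}+\beta_u\|y_u\|_m^2+D\|y_u\|_m\Big)\lesssim\frac1t\Big(\frac{D^2}{\beta_t}+\beta_tY^2\Big).$$
As $rD^2\le\Gamma$ and $r\le t$, we get $|T_t^g-\sum_ip_iT_{u(i)}^g|_{\mathcal W}\lesssim\Gamma/(t\beta_t)+\beta_tY^2$.

*The table of $f$.* Every entry has expected age at most $n$, where initial entries are dated at time zero. By (8) and (9), $\mathbb E|\ell_t^f-T_t^f|_{\mathcal W}\lesssim n\Lambda/t$. A refresh changes one line of weight $1/n$, so $\mathbb E|\ell_u^f-\ell_{u-1}^f|_{\mathcal W}\lesssim\Lambda/u$. Now $\hat\ell^f=\ell_t^f+\frac{1-\rho}\rho(\ell_t^f-\ell_{t-r}^f)$ and $r/\rho\le3\mu$. Thus $\mathbb E|\hat\ell^f-T_t^f|_{\mathcal W}\lesssim(n+\mu)\Lambda/t$. ∎

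### B.3 Proof of Lemma 4.3

Refreshing a line cannot decrease its value at $w_t$. Each $j$ is refreshed during iteration $t$ with probability at least $1/(3\mu)$. Hence
$$\mathbb E\ell_t(w_t)\ge\mathbb E\ell_{t-1}(w_t)+B_t/(3\mu).$$
Since $\ell_t$ is affine, (4) gives
$$\omega_t\mathbb E\ell_t(w_{t+1})\ge\omega_{t-1}\mathbb E\ell_{t-1}(w_t)+\frac{\omega_{t-1}B_t}{3\mu}-2tK_t.$$
Sum over $t$ and use $\ell_k\le F_k$. ∎

## C Proof of Theorem 4.1

We bound $\sum_{t\le k}t\,\mathbb EJ_t(T_t)$. By (10), the terms with $t\le2r$ contribute $O(\mu^{5/2}\Delta)$. To the others we apply Lemma 4.2.

Collect the multiples of each $K_u$. For $u\le2r$ the coefficient is at most $3r/\rho\le9\mu$. For $2r<u\le k$ it is at most
$$\frac{(u+r)(1-\rho)-u}\rho\le3\mu-u,$$
which is at most $-u/2$ once $u\ge6\mu$. Using (10) for $u<6\mu$, these terms total at most
$$-\tfrac12\sum_{u\le k}uK_u+O(\mu^{5/2}\Delta).$$

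Within a window we have $t^2\le16\omega_{u-1}$. By the AM–GM inequality, $t$ times the square root in Lemma 4.2 is at most
$$\frac1{12\mu r}\sum_{u=t-r+1}^t\omega_{u-1}B_u+O(\Gamma/\beta_t).$$
Each $u$ lies in at most $r$ windows. By Lemma 4.3, these terms total at most
$$\tfrac14\omega_kS_k+\tfrac12\sum_{u\le k}uK_u+O(k\Gamma/\beta_k).$$

The sums over $K_u$ cancel, and Lemma 4.1 yields
$$\tfrac34\omega_kS_k\lesssim k\Gamma/\beta_k+k^{3/2}\beta_0Y^2+k(n+\mu)\Lambda+\mu^{5/2}\Delta.$$
This is the first claim.

For SAG-CGM, let $(f_i,X,n)$ play the role of $(g_{\beta_t,j},A,m)$, with $\beta_t\equiv1/L_f$ and no second table. Lemma 4.1 then needs only $T_t(w^\star)\le0$. The terms containing $Y$ arose only from smoothing, so they disappear, as does the error of the second table. In (10), $\Lambda$ replaces $\sqrt t\Delta$. The same summation gives the second claim. ∎

### C.1 Proofs of Corollaries 4.1 and 4.2

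The first corollary follows from $g_j\le g_{\beta,j}+\beta L_g^2/2$.

For the second we use the argument of Tran-Dinh et al. (2018). We have $F_k=f+\operatorname{infeas}^2/(2\beta_k)$, and the Assumption gives $f\ge-Y\operatorname{infeas}$ on $\mathcal W$. With $x=\mathbb E\operatorname{infeas}(w_{k+1})$, Jensen's inequality gives
$$-Yx\le\mathbb Ef(w_{k+1})\le S_k-x^2/(2\beta_k).$$
Hence $x\lesssim\beta_kY+\sqrt{\beta_kU_k}$. Both claims follow because $\beta_kY^2\le U_k$. ∎

## D Proof of Theorem 5.1

### D.1 The Instances

Let $L_t=1/\beta_t$ for H-SAG-CGM and $L_t=1$ for SAG-CGM, and put $h=L_k/k$.

We start from a matrix $Z$ with columns $z_1,\dots,z_p\in[-\frac12,\frac12]^m$. For (i) it is the matrix of Lemma E.1. For (ii) its columns are all the points of $\{\pm\frac12\}^{m-1}\times\{0\}$. In both cases the columns sum to zero, the last row is zero, and
$$\min_\nu\langle y,z_\nu\rangle_m\le-\kappa\|y\|_m\quad\text{for all }y\in\operatorname{range}Z,\qquad\kappa\asymp1/m.\tag{11}$$
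For (ii), this holds because the minimum equals $-\|y\|_1/(2m)$.

Let $M=\lceil11\log_2m\rceil$. Index the coordinates of $w$ by pairs $(\nu,l)$ with $1\le\nu\le p$ and $0\le l\le M$. The corresponding column of $A$ and entry of $c$ are
$$(1+l/M)\,z_\nu\qquad\text{and}\qquad h\,(2^l-1).$$
The dimensions are as stated, and the costs lie in $[0,1]$ if $C$ is large.

Let $w_1$ be uniform on level $l=0$. Then $Aw_1=0$ and $\langle c,w_1\rangle=0$, so $w_1$ is optimal with $y^\star=0$.

For SAG-CGM, obtain $X$ by replacing the zero last row of $A$ by $c^T$. Take $f_i(z)=z^2/2$ for $i<m$ and $f_m(z)=mz$. Then $f(w)=\langle c,w\rangle+\frac12\|Aw\|_m^2$.

Both algorithms now have the same description. With $y_t=L_tAw_t$, the table $\gamma_t$ is obtained by copying one random coordinate of $y_t$ into $\gamma_{t-1}$. Also $\gamma_0=y_1=0$ and $v_t=c+A^T\gamma_t/m$. Write $(\nu_t,l_t)$ for the vertex $s_t$. Comparing it with the vertices of level zero gives
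$$\langle\gamma_t,As_t\rangle_m\le\min_\nu\langle\gamma_t,z_\nu\rangle_m\le0.\tag{12}$$

### D.2 A Moment Bound

We claim that
$$\mathbb E\|y_t\|_m^2+\mathbb E\|\gamma_t\|_m^2\lesssim m^{10}h^2\qquad(k/4\le t\le2k).\tag{13}$$
By (9), and since $1-L_u/L_t\le(t-u)/t$,
$$\|y_t-y_u\|_\infty\lesssim L_t(t-u)/t\qquad(u\le t).\tag{14}$$
Let $\xi_t$ be one plus the root mean square of the ages of the entries of $\gamma_t$. Ages have geometric tails, so $\mathbb E\xi_t^4\lesssim m^4$. By (14), $\|y_t-\gamma_t\|_m\lesssim L_t\xi_t/t$. Together with (11) and (12), this gives
$$\langle Aw_t,As_t\rangle_m\le-\kappa\|Aw_t\|_m+O(\xi_t/t).$$
So $Q_t=\omega_{t-1}\|Aw_t\|_m$ satisfies, for an absolute constant $C_0$,
$$Q_{t+1}^2\le Q_t^2-2\kappa tQ_t+C_0t^2\xi_t,\qquad Q_{t+1}\le Q_t+t.$$
In particular, $Q_{t+1}\le Q_t-\kappa t/2$ whenever $Q_t>C_0t\xi_t/\kappa$.

Take the last $u<t$ with $Q_u\le C_0u\xi_u/\kappa$. It exists because $Q_1=0$. Then $Q_t\le u\,(C_1\xi_u/\kappa-\kappa(t-1-u)/2)$ for an absolute constant $C_1$. Using $(x-a)_+^2\le x^4/a^2$ for $a>0$,
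$$\mathbb E\frac{Q_t^2}{t^2}\le\sum_{i=0}^{t-2}\mathbb E\Big(\frac{C_1\xi_{t-1-i}}\kappa-\frac{\kappa i}2\Big)_+^2\lesssim\frac{m^2}{\kappa^2}+\sum_{i\ge1}\frac{m^4}{\kappa^6i^2}\lesssim m^{10}.$$
Since $\|y_t\|_m\asymp hQ_t/t$ in the stated range, (13) follows.

### D.3 Time Averages

In Sections D.3–D.6 we divide $y_t$, $\gamma_t$, $v_t$ and $c$ by $h$. For $k/4\le t\le2k$ we then have
$$y_{t+1}=y_t+h_tAs_t+e_t,\qquad\|y_{t+1}-y_t\|_\infty\lesssim1.\tag{15}$$
Here $h_t=L_{t+1}\eta_t/h\asymp1$ is monotone, and $e_t$ is $y_t$ times a scalar of modulus at most $\eta_t$.

Let $\operatorname{Av}$ and $\Pr$ denote expectation and probability over both the run and an independent uniform integer $t\in(k/2,k]$. Call a quantity *negligible* if it is at most $m^{O(1)}/k$, with an exponent that does not depend on $C$. Taking $C$ large makes all such quantities below smaller than $1/m$. By (13), the following are negligible:

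- the average $\operatorname{Av}\|e_t\|_\infty^2$;
- the effect on the averages below of shifting $t$ by $O(m)$;
- the averages of the telescoping differences below, including those weighted by $1/h_t$ (sum by parts).

Define
$$\delta_t=y_t-\gamma_t,\qquad G=1-\operatorname{Av}\langle\gamma_t,As_t\rangle_m\ge1.$$
We will bound $G$ from below, and then convert that bound into objective error.

By (15),
$$2h_t\langle y_t,As_t\rangle_m\le\|y_{t+1}\|_m^2-\|y_t\|_m^2+2\eta_t\|y_t\|_m^2.$$
Dividing by $h_t$ and averaging shows $\operatorname{Av}\langle y_t,As_t\rangle_m\le1$. Thus
$$\operatorname{Av}\langle\delta_t,As_t\rangle_m\le G.\tag{16}$$

The vector $\delta_{t+1}$ is $\delta_t+y_{t+1}-y_t$ with one random coordinate set to zero. Hence
$$\tfrac m{m-1}\mathbb E\|\delta_{t+1}\|_m^2\le\mathbb E\|\delta_t\|_m^2+2h_t\mathbb E\langle\delta_t,As_t\rangle_m+O(1).$$
Dividing by $h_t$ and averaging gives
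$$\operatorname{Av}\|\delta_t\|_m^2\lesssim mG.\tag{17}$$

### D.4 Bounding $G$ in Case (i)

**Step 1: old vertices remain nearly optimal.** Let $R_{t,i}=\langle v_{t+i},s_t-s_{t+i}\rangle\ge0$. It differs from $\langle\gamma_{t+i}-\gamma_t,As_t\rangle_m$ by a telescoping difference. Conditionally on the run through iteration $t$, (15) shows that $\gamma_{t+i}-\gamma_t$ has mean
$$\big(1-(1-1/m)^i\big)\big(\delta_t+O(i)\big),$$
where the $O(i)$ bound holds in each coordinate. So (16) gives
$$\operatorname{Av}R_{t,i}\lesssim i(G+i)/m\qquad(1\le i\le m).\tag{18}$$

**Step 2: switching under noise is costly.** Let $\sigma_t$ be the $\lceil m/5\rceil$-th largest of the numbers $|\delta_{t,j}|$. For integers $1\le i\le r\le\sqrt m$, with $r$ now a free parameter, we show that
$$\operatorname{Av}\big[\sigma_t\mathbf 1\{\nu_t\ne\nu_{t-i}\}\big]\lesssim\sqrt r\,(G+r).\tag{19}$$

Put $\psi_j=\delta_{t,j}\,(A(s_t-s_{t-i}))_j$ and $\bar\psi=\frac1m\sum_j|\psi_j|$. If $\nu_t\ne\nu_{t-i}$, Lemma E.1 shows that at least $m/10$ indices have $|\psi_j|\ge c_0\sigma_t$. In that case $\bar\psi\gtrsim\sigma_t$.

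Let $\mathcal I$ be the set of indices drawn in iterations $t+1,\dots,t+r$. By (15),
$$\sum_{j\in\mathcal I}\psi_j+O(r^2)=m\langle v_{t+r}-v_t,s_t-s_{t-i}\rangle=m\,(R_{t,r}-R_{t-i,r+i}+R_{t-i,i}).$$
So (18) gives $\operatorname{Av}|\sum_{j\in\mathcal I}\psi_j|\lesssim r(G+r)$.

Now condition on the run through iteration $t$. The sum over the $r$ draws, counted with multiplicity, has mean modulus at least $\sqrt r\,\bar\psi/4$ by Lemma E.2. Removing repeated draws changes it by at most $r^2\bar\psi/(2m)\le\sqrt r\,\bar\psi/8$ in mean. Therefore $\sqrt r\operatorname{Av}\bar\psi\lesssim r(G+r)$, which proves (19).

**Step 3: small noise forces switching.** Split $(k/2,k]$ into blocks of $\lfloor p/2\rfloor\asymp m$ iterations. Discard the incomplete block and every block with $\sum_u\|e_u\|_\infty>1$. The time $t$ is discarded with negligible probability.

Fix $\lambda\ge1$ and a remaining block containing a time with $\sigma_t\le\lambda$. Let $t_1$ and $t_2$ be its first and last such times. Let $N_\nu$ count the $u\in[t_1,t_2)$ with $\nu_u=\nu$. By (15),
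$$y_{t_2}-y_{t_1}=Zx+\textstyle\sum_ue_u,$$
where $x_\nu\gtrsim N_\nu$ and $x$ has at most $p/2$ nonzero entries.

Some index $j$ has all of the following properties, since together they exclude fewer than $m$ indices:

- $|(Zx)_j|\ge c_0\|x\|_2$, which excludes at most $m/10$;
- $|\delta_{t_1,j}|\le\lambda$ and $|\delta_{t_2,j}|\le\lambda$, which exclude at most $2m/5$;
- $j$ is not drawn in $(t_1,t_2]$, which excludes at most $m/100$.

For this $j$ we have $|y_{t_2,j}-y_{t_1,j}|=|\delta_{t_2,j}-\delta_{t_1,j}|\le2\lambda$. Hence $\sum_\nu N_\nu^2\lesssim\lambda^2$. The same bound holds if the counts include $t_2$.

The block therefore contains $O(\lambda^2)$ times with $\sigma_t\le\lambda$. It also has $O(\lambda^2+r^2)$ pairs $(t,i)$ with $\sigma_t\le\lambda$, $1\le i\le r$ and $\nu_t=\nu_{t-i}$. Here the term $r^2$ counts the pairs with $t-i<t_1$. Thus
$$\Pr[\sigma_t\le\lambda]\lesssim\frac{\lambda^2}m,\qquad\frac1r\sum_{i=1}^r\Pr[\sigma_t\le\lambda,\ \nu_t=\nu_{t-i}]\lesssim\frac{\lambda^2}{mr}+\frac rm.\tag{20}$$

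**Step 4: choosing the scale.** Combining (19) and (20), for $\lambda\ge1$ and $r\le\sqrt m$,
$$\Pr[\lambda/2<\sigma_t\le\lambda]\lesssim\frac{\lambda^2}{mr}+\frac rm+\frac{\sqrt r\,(G+r)}\lambda.\tag{21}$$
We may assume $G\le\sqrt m/\log^2m$, since otherwise (22) below already holds.

We have $\sigma_t^2\le5\|\delta_t\|_m^2$. By (17), Markov's inequality and (20), with probability at least $1/2$ we have $\sqrt m\lesssim\sigma_t\lesssim\sqrt{mG}$. So there is a dyadic $\lambda$ with $\sqrt m\lesssim\lambda\lesssim\sqrt{mG}$ for which the left side of (21) is $\gtrsim1/\log m$.

Take $r=\lceil C_2\lambda^2\log m/m\rceil$ with $C_2$ a large absolute constant. Then $r\lesssim G\log m$, so $r\le\sqrt m$ for large $m$. The first two terms of (21) can be absorbed into the left side. What remains is
$$\frac1{\log m}\lesssim\sqrt{\frac{\log m}m}\;G\log m,\qquad\text{that is,}\qquad G\gtrsim\frac{\sqrt m}{\log^{5/2}m}.\tag{22}$$

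### D.5 Bounding $G$ in Case (ii)

Fix $j<m$ and $m\le i\le2m$. Suppose entry $j$ of $\gamma_t$ was last refreshed at time $t-i$, and that $y_{t-i,j}\ne0$. For every $u\in[t-i,t)$, the number $(As_u)_j$ then has modulus at least $1/2$ and sign opposite to $y_{t-i,j}$. Hence $|\delta_{t,j}-\sum_ue_{u,j}|\gtrsim m$.

The refresh event has probability $\asymp1/m$ and is independent of $y_{t-i}$. By (15), $y_{u,j}$ cannot vanish at two consecutive times. Summing over the disjoint events indexed by $i$ gives $\operatorname{Av}\delta_{t,j}^2\gtrsim m^2$. By (17),
$$G\gtrsim m.\tag{23}$$

### D.6 From $G$ to the Objective

Let $\pi_t=-\langle\gamma_t,z_{\nu_t}\rangle_m$, which is nonnegative by (12). Then $G\le1+2\operatorname{Av}\pi_t$.

If $l_t<M$, comparing $s_t$ with the vertex $(\nu_t,l_t+1)$ gives $\pi_t\le M2^{l_t}$. If $l_t=M$, we use $\pi_t\le2^M+2^{-M}\pi_t^2$. In both cases,
$$\pi_t\le M(\langle c,s_t\rangle+1)+2^{-M}\pi_t^2.$$
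By (13), the last term has average $O(1)$. Under (22) or (23), $G$ is much larger than $M$, so $\operatorname{Av}\langle c,s_t\rangle\gtrsim G/\log m$.

Finally, $w_{k+1}=\omega_k^{-1}\sum_{t\le k}ts_t$ and $c\ge0$. Restoring the scale gives
$$\mathbb Ef(w_{k+1})\ge\mathbb E\langle c,w_{k+1}\rangle\gtrsim\frac{L_k}k\cdot\frac G{\log m}.$$
With (22) and (23), this proves the theorem. ∎

### D.7 Proof of Corollary 5.1

The upper bound follows from Corollary 4.2 and Lemma 3.1. Given Theorem 5.1(i), it remains to show $\mathcal E_k\gtrsim\beta_k$.

Take $d=2$ and $c=(-1,1)$, and let every row of $A$ be $(1,-1)$. Then $Y=1$. With $z_t=(1,-1)w_t$, the objective value is $-z_t$.

With probability $1-o(\beta_k)$ as $k\to\infty$, no age exceeds $k^{1/4}$ during $[k/2,k]$. On this event, (14) shows that every table entry equals $z_t/\beta_t+o(1)$. So the lmo selects the first vertex whenever $z_t\le\beta_k/2$.

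If $z_t\le\beta_k/2$ throughout $[k/2,k]$, then $z_{k+1}\ge\frac12-o(1)$. Otherwise $z_{k+1}\ge\beta_k/2-8/k$, because one step changes $z_t$ by at most $8/k$. Hence $\mathbb Ez_{k+1}\ge\beta_k/4$ for large $k$. ∎

## E Supporting Lemmas

**Proof of Lemma 3.1.** The sum in (2) equals $A^Tx$, where $x=\sum_i(\delta_{i,j_i}\mathbf e_{j_i}-\delta_i/m)$ and the $\mathbf e_j$ are the coordinate vectors. Martingale increments are orthogonal, so $\mathbb E\|x\|_2^2\le\sum_i\mathbb E\|\delta_i\|_m^2$. Since $\|A^Tx\|_*\le D_2(A)\|x\|_2$, the first bound follows. Orthogonality in $\mathbb R^d$ gives the second.

For the third, matrix martingale differences $H_i$ satisfy $\mathbb E\|\sum_iH_i\|_{S_q}^2\le(q-1)\sum_i\mathbb E\|H_i\|_{S_q}^2$ in every Schatten norm with $q\ge2$ (Huang et al., 2020, Eq. (4.5)). For $q=2+\log d$, this norm is within a factor $e$ of the operator norm, and $\|\cdot\|_*\le2\|\cdot\|_{\mathrm{op}}$. Diagonal matrices give the $\ell_1$ case. ∎

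**Lemma E.1.** *There is an absolute $c_0>0$ such that, for large $m$ and $p=\lfloor m/50\rfloor$, some $Z\in[-\frac12,\frac12]^{m\times p}$ has the following properties. Its columns sum to zero, its last row is zero, and it satisfies (11). If $x\perp\mathbf 1$, or if $x$ has at most $p/2$ nonzero entries, then $|(Zx)_j|\ge c_0\|x\|_2$ for at least $9m/10$ indices $j$.*

*Proof.* Let $H\in\mathbb R^{m\times p}$ have independent entries uniform on $[-1,1]$. For a unit vector $x$, each $(Hx)_j$ has density at most $1$ (Ball, 1986). Also $\|H\|\le C_3\sqrt m$ with probability at least $1/2$, for an absolute $C_3\ge1$ (Vershynin, 2018, Theorem 4.4.5).

For fixed unit $x$, the probability that at least $m/25$ coordinates of $Hx$ lie in $[-2\epsilon,2\epsilon]$ is at most $2^m(4\epsilon)^{m/25}$. The sphere has an $\epsilon/(5C_3)$-net of size at most $(15C_3/\epsilon)^{m/50}$. For a small absolute $\epsilon$, a union bound gives an $H$ that satisfies the norm bound and avoids this event at every net point.

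Moving from a net point to a unit vector within distance $\epsilon/(5C_3)$ changes at most $m/25$ coordinates of $Hx$ by more than $\epsilon$. So for every $x$, we have $|(Hx)_j|\ge\epsilon\|x\|_2$ for all but $2m/25$ indices.

Let $Z$ be $\frac14H(I-\mathbf 1\mathbf 1^T/p)$ with its last row set to zero. Centering preserves at least half of $\|x\|_2^2$ for both kinds of $x$. This proves the coordinate bound.

For (11), write $y=Zx$ with $x\perp\mathbf 1$, so that $\|x\|_2\lesssim\|y\|_m$. The numbers $\langle y,z_\nu\rangle_m$ sum to zero. Hence
$$\|y\|_m^2=\sum_\nu x_\nu\langle y,z_\nu\rangle_m\le-2p\,\|x\|_2\min_\nu\langle y,z_\nu\rangle_m,$$
which gives (11). ∎

**Lemma E.2.** *If $S$ is a sum of $r$ independent copies of an integrable random variable $\psi$, then $\mathbb E|S|\ge\sqrt r\,\mathbb E|\psi|/4$.*

*Proof.* Let primes denote independent copies. Symmetrization, Khintchine's inequality with constant $1/\sqrt2$, and Cauchy–Schwarz give
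$$2\mathbb E|S|\ge\mathbb E|S-S'|\ge\sqrt{r/2}\;\mathbb E|\psi-\psi'|\ge\sqrt{r/2}\;\mathbb E|\psi-\mathbb E\psi|.$$
Also $\mathbb E|S|\ge\sqrt r\,|\mathbb E\psi|$. Therefore $\sqrt r\,\mathbb E|\psi|\le(1+2\sqrt2)\,\mathbb E|S|$. ∎
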